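# THE LEAST VOLUME OF A TRUSS THAT IS ROBUST AT ALL OF ITS NODES AND DOES NOT BUCKLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust truss design when small occasional loads may act at every node that the design uses. The trusses are three-dimensional, pin-jointed and free of prestress. The number and positions of their nodes are arbitrary, and they are subject to stress, member buckling and global linear buckling constraints. All loads are proportional to a parameter $\lambda\to0$. If an occasional force acts at one node at a time, the least possible volume is $\lambda\exp(\Theta(\sqrt{\ln(1/\lambda)}))$. If the occasional loads fill a Euclidean ball, the least volume lies between constant multiples of $\lambda^{4/5}$ and $\lambda^{4/5}\ln^{3/5}(1/\lambda)$; for volumes $V$ above the latter bound, the optimal worst-case compliance has order $\max\{\lambda^2/V,\lambda^{8/3}/V^{7/3}\}$. Without occasional loads, volume $O(\lambda\ln(1/\lambda))$ suffices, so the price of robustness in this model is unbounded.

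**Key words.** structural optimization, truss topology design, robustness, design-dependent loads, buckling, hierarchical structures

**AMS subject classifications.** 74P05, 74G60, 90C17, 28A75

## 1. Introduction.

Ben-Tal and Nemirovski [2] call a truss *robust* if it withstands the given loading scenarios and also all small loads at its active nodes. For a prescribed set of such nodes they reduce the design problem to a semidefinite program, and in several of their examples robustness costs very little. In their definition, however, the active nodes are chosen by the designer, so the uncertainty set depends on the decision. This version has been treated on fixed ground structures by mixed-integer semidefinite programming [12] and by a difference-of-convex heuristic [7].

The dependence matters most when bars can buckle. A light truss then needs short bars and hence many nodes, and every new node is exposed to new loads. We ask how light a truss can be if it is robust at all of its own nodes, and how rigid it can be at a given volume. We allow every finite pin-jointed truss in $R^3$ without prestress, and we let the load level $\lambda$ tend to zero. Small $\lambda$ means that the forces are small compared with the Young modulus times the squared span.

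Our main result concerns occasional forces acting at one node at a time. Their magnitude is a fixed, arbitrarily small fraction of the primary load. The least volume is then

$$\lambda\exp\big(\Theta(\sqrt{\ln(1/\lambda)})\big).$$

For the Euclidean ball of occasional loads used in [2], the least volume is $\lambda^{4/5}$ up to a logarithmic factor. In both cases we find the optimal worst-case compliance up to a constant factor, for all volumes above our upper bounds on the least volume.

The closest earlier results are hierarchical designs for a strut under a single axial load. Farr [5] designed a shell strut with volume of the form $\lambda\exp(C\sqrt{\ln(1/\lambda)})$. Farr and Mao [6] obtained space frames with $G$ generations and volume of order $\lambda^{(G+1)/(G+2)}$; see also [10], and [4, 11] for self-similar tensegrities. These works optimize within particular families. Farr and Mao conjectured that optimal structures are hierarchical and noted the lack of tools for the unrestricted problem. Our lower bound covers all topologies. It shows that the form of scaling found in [5] is the optimal one for *robust* trusses, and that the nodes of a light robust truss must be arranged in a fractal way. We claim no such lower bound for a single axial load.

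Section 2 gives the model and states the results. Section 3 proves the main lower bound by a covering argument, and section 4 derives lower bounds from a count of nodes. In section 5 we construct a family of statically determinate hierarchical trusses, and in section 6 we size their bars to obtain the upper bounds. Section 7 lists what remains open.

## 2. Truss design with occasional loads at all nodes.

### 2.1. Trusses, loads, constraints.

The data are

(i) a finite set $P\subset R^3$ of fixed nodes, not contained in a line;

(ii) a finite nonempty set $F$ of nonzero loading scenarios, acting at finitely many points outside $P$, called *terminals*;

(iii) constants $r>0$, $\kappa>0$, $\sigma\in(0,1]$ and $p\in[1,\infty]$.

A *truss* has a finite set of nodes, which includes $P$ and the terminals, and finitely many bars. Nodes other than those of $P$ are *free*. A bar $b$ has length $l_b>0$, unit direction $\tau_b$ and cross-sectional area $a_b>0$. The volume of the truss is $\sum_b a_bl_b$. We ignore intersections of bars, coincidences of nodes and the volume of joints. The Young modulus is 1.

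A displacement $u$ assigns a vector to each node and vanishes on $P$. For a bar $b$ directed from $x$ to $y$, its *slope*, *strain* and *elongation* are

$$g_b=\frac{u(y)-u(x)}{l_b},\qquad \varepsilon_b=\tau_b\cdot g_b,\qquad \delta_b=l_b\varepsilon_b .$$

The stiffness form is $\mathcal E(u)=\sum_b a_bl_b\varepsilon_b^2$. The *compliance* under a load $f$ is $c_f=\sup_u[2f\cdot u-\mathcal E(u)]$. If $\mathcal E$ is positive definite, the maximizer $u_f$ determines the bar forces $s_b=a_b\varepsilon_b(u_f)$. They are linear in $f$ and satisfy

$$f\cdot z=\sum_b s_b\delta_b(z)\ \text{ for every displacement } z,\qquad c_f=\sum_b s_b^2l_b/a_b. \tag{2.1}$$

Let $\|f\|_p$ be the $\ell_p$ norm of the magnitudes $|f(x)|$, where $x$ runs over *all free nodes of the truss*. The set of loads is $\lambda M$, where

$$M=\operatorname{conv}\big(F\cup(-F)\cup\{f:\|f\|_p\le r\}\big).$$

The case $p=1$ amounts to one occasional force at an arbitrary node, and $p=2$ is the choice made in [2]. A truss is *admissible* if $\mathcal E$ is positive definite and, for every $f\in\lambda M$,

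$$|s_b|\le\sigma a_b\quad\text{for all } b, \tag{2.2}$$

$$-s_b\le\kappa a_b^2/l_b^2\quad\text{for all } b, \tag{2.3}$$

$$\mathcal E(u)+\sum_b s_bl_b\big(|g_b(u)|^2-\varepsilon_b(u)^2\big)\ge0\quad\text{for all } u. \tag{2.4}$$

These are the stress constraint, Euler's constraint for bars of a fixed cross-sectional shape, and the usual global linear buckling constraint (cf. [1, 8]). Since $M=-M$, admissibility implies

$$|s_b|\le\min\{a_b,\ \kappa a_b^2/l_b^2\}. \tag{2.5}$$

Let $V_p(\lambda)$ be the infimum of the volumes of admissible trusses. Let $c_p(\lambda,V)$ be the infimum of $\max_{f\in\lambda M}c_f$ over admissible trusses of volume at most $V$.

We write $L=\ln(1/\lambda)$. The letters $c,C$ denote positive constants that depend only on the data and may change from line to line. We fix a terminal $x_0$ and choose the unit of length so that $\operatorname{dist}(x_0,P)=1$. Balls $B(x,t)$ are closed.

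### 2.2. Main results.

Without buckling constraints, a fixed rigid truss scaled to volume $V$ has worst-case compliance of order $\lambda^2/V$. By (2.3), such a truss is admissible only if $V\ge c\sqrt\lambda$. The following theorems describe what can be achieved below this volume.

THEOREM 2.1. *Let $p=1$. There are $c,C>0$ such that, for all sufficiently small $\lambda$,*

$$\lambda e^{c\sqrt L}\le V_1(\lambda)\le\lambda e^{C\sqrt L}.$$

*Moreover, $c\lambda^2/V\le c_1(\lambda,V)\le C\lambda^2/V$ for every $V\ge\lambda e^{C\sqrt L}$.*

THEOREM 2.2. *Let $1<p\le\infty$ and $\theta=1-1/p$. There are $c,C>0$ such that, for all sufficiently small $\lambda$,*

$$c\,\lambda^{\frac2{2+\theta}}\le V_p(\lambda)\le C\lambda^{\frac2{2+\theta}}L^{\frac{2-\theta}{2+\theta}}. \tag{2.6}$$

*Moreover, for every $V$ not smaller than the right-hand side of (2.6),*

$$c\,\frac{\lambda^2N^{2\theta}}V\le c_p(\lambda,V)\le C\,\frac{\lambda^2N^{2\theta}}V,\qquad N=\max\Big\{1,\big(\lambda/V^2\big)^{\frac1{2-\theta}}\Big\}. \tag{2.7}$$

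For comparison, let $V_{\rm nom}(\lambda)$ be the least volume when there are no occasional loads, that is, when $r=0$. The following simple bounds are enough for our purpose.

PROPOSITION 2.3. *For small $\lambda$ we have $c\lambda\le V_{\rm nom}(\lambda)\le C\lambda L$.*

Thus, for every fixed $r>0$, the ratio $V_p/V_{\rm nom}$ is $\exp(\Theta(\sqrt L))$ for $p=1$ and $\lambda^{-1/5+o(1)}$ for $p=2$. This does not conflict with the examples of [2], which use fixed ground structures and no buckling constraints.

*Remark* 2.1. The proofs of the two theorems use only that $M$ is symmetric and lies between two $\|\cdot\|_p$-balls whose radii do not depend on the truss. For $p=2$ they therefore cover the ellipsoidal envelope of [2, section 2.3] as well. The lower bounds do not use (2.4).

## 3. The lower bound for a single occasional force.

In this section $p=1$ and $\lambda$ is small. We consider an admissible truss of volume $V$ and set

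$$K=2+\frac V{r\lambda}.$$

Let $\mathcal N(\rho)$ be the least number of balls of radius $\rho$ that cover its nodes.

THEOREM 3.1. *If $K\le\lambda^{-1/100}$, then*

$$c\,\rho^{-1-c/\ln K}\le\mathcal N(\rho)\le CK/\rho\qquad\text{for }\lambda^{1/8}\le\rho\le1 .$$

Taking $\rho=\lambda^{1/8}$ gives $\ln(CK)\ge cL/\ln K$, and hence $\ln K\ge c\sqrt L$. The last inequality is obvious when $K>\lambda^{-1/100}$. So Theorem 3.1 implies the lower bound on $V_1$ in Theorem 2.1.

The proof rests on a mechanical fact. A typical sphere around a node must meet the truss in at least three well-separated places, since otherwise the part inside could either swing or bend. Three crossings give more length than a diameter, which has two. We turn this into a constant-factor increase in the length of the nodal set each time the resolution is refined by a factor of order $K^2$. The passage from local nonflatness to growth of length is inspired by Bishop and Jones [3]. The covering step is a finite version of the classical upper density bound for Hausdorff measure [9, Chapter 6]. Neither result is needed below.

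### 3.1. A kinematic inequality.

Assume $K\le\lambda^{-1/100}$ and put $h=V^{1/4}$. Then

$$K^3h=o(\lambda^{1/8})\quad\text{as }\lambda\to0, \tag{3.1}$$

uniformly over the trusses in question. Call a bar *short* if $l_b\le h$. For every other bar, (2.5) and $a_bl_b\le V$ give

$$|s_b|l_b\le\kappa(a_bl_b)^2/l_b^3\le\kappa h\,a_bl_b.$$

Put $w_b=a_bl_b/(r\lambda)$, so that $\sum_b w_b\le K$. Let $z:R^3\to R^3$ be a Lipschitz field vanishing on $P$, and let $x$ be a free node. Apply (2.1) to the force of magnitude $r\lambda$ at $x$ in the direction of $z(x)$. We obtain

$$|z(x)|\le\sum_{b\text{ short}}w_b|\varepsilon_b(z)|+\kappa Kh\operatorname{Lip}(z). \tag{3.2}$$

Mark one end of each short bar $b$ and place the mass $w_b$ there. This defines a measure $w$ on the nodes, of total mass at most $K$.

Set $\gamma=100^{-100}$. Let $H(\rho)$ be the least sum of radii in a cover of the nodes by balls with radii in $[\gamma\rho,\rho]$.

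LEMMA 3.2. *For $\lambda^{1/8}\le\rho\le1$ we have $\frac14\le H(\rho)\le\rho\,\mathcal N(\rho)\le CK$.*

*Proof.* Let $e$ be a unit vector. Suppose that an interval $(t,t+\gamma\rho)\subset[0,1]$ contains none of the distances from $x_0$ to the nodes. Take $z(y)=\phi(|y-x_0|)e$, where $\phi$ equals 1 up to $t$, equals 0 from $t+\gamma\rho$ on, and is linear in between. No short bar is strained, so (3.2) gives $1\le\kappa Kh/(\gamma\rho)$, contrary to (3.1).

Hence every point of $[0,1]$ is within $\gamma\rho$ of one of these distances. A ball of radius $R\ge\gamma\rho$ accounts for an interval of length at most $2R+2\gamma\rho\le4R$. This proves $H(\rho)\ge1/4$. The middle inequality is clear.

Now let $x$ be a node with $\operatorname{dist}(x,P)>\rho$. With $z(y)=(1-4|y-x|/\rho)_+\,e$, inequality (3.2) gives

$$1\le\frac4\rho\big[w(B(x,\rho/2))+\kappa Kh\big].$$

Thus $w(B(x,\rho/2))\ge\rho/8$. A maximal set of such nodes with mutual distances greater than $\rho$ has at most $8K/\rho$ elements. Therefore $\mathcal N(\rho)\le8K/\rho+|P|$. □

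### 3.2. Three crossings.

Fix two scales

$$\rho\le\rho_0:=\frac1{200|P|},\qquad\rho'=\frac\rho{C_1K^2}\ge\lambda^{1/8}. \tag{3.3}$$

Here $C_1$ is a large constant, chosen in the next proof; the constants $C$ in that proof do not depend on it. Let $\mathcal C$ be a cover realizing $H(\rho')$. Call a node $x$ *light* if

$$\operatorname{dist}(x,P)>\rho/2\quad\text{and}\quad w(B(x,\rho/2))\le200K\rho .$$

LEMMA 3.3. *Let $x$ be light and $\gamma\rho\le t\le\rho/4$. The balls of $\mathcal C$ with centers in $B(x,t)$ have total radius at least $1.44\,t$.*

*Proof.* Put $d=\gamma\rho'/100$; by (3.1), $2h\le d$. For $R\in[0.01t,0.99t]$ consider the shell

$$\Sigma_R=\{y:\ R-h\le|y-x|\le R+d+h\}.$$

These shells lie in $B(x,\rho/2)$, so $\int w(\Sigma_R)\,dR\le2d\cdot200K\rho$. Call $R$ *good* if $w(\Sigma_R)\le400K\rho'$. The remaining values of $R$ have measure at most $d\rho/\rho'\le0.01t$. So the good values have measure at least $0.97t$.

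We claim that for good $R$ the shell $\Sigma_R$ meets at least three balls of $\mathcal C$. Suppose it does not. Then there is a line $D$, passing within distance $\rho$ of $x$, such that all nodes in $\Sigma_R$ are within $\rho'$ of $D$.

First we rotate the inner part of the truss about $D$. Let $\Omega$ be the infinitesimal rotation about $D$ with $|\Omega(y)|=\operatorname{dist}(y,D)$. Let $\phi(y)$ equal 1 for $|y-x|\le R$, equal 0 for $|y-x|\ge R+d$, and be linear in $|y-x|$ in between. The field $z=\phi\Omega$ vanishes on $P$, and $\operatorname{Lip}(z)\le C\rho/d$. For a short bar with marked end $y$ and other end $y'$,

$$z(y')-z(y)=\phi(y')\big[\Omega(y')-\Omega(y)\big]+\big[\phi(y')-\phi(y)\big]\Omega(y).$$

The first term is orthogonal to the bar. The second vanishes unless $y\in\Sigma_R$, and in that case it contributes at most $\rho'/d$ to the strain. By (3.2) and (3.1), every node $y\in B(x,R)$ satisfies

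$$\operatorname{dist}(y,D)\le\frac{\rho'}d\,400K\rho'+\frac{CKh\rho}d\le CK\rho'. \tag{3.4}$$

So the inner part is thin, and we now bend it. Let $\nu$ be a unit vector orthogonal to $D$, and let $\zeta$ be the affine function with gradient $\nu$ that vanishes on $D$. Choose a smooth $\psi$ supported in $B(x,R/2)$ and equal to 1 near $x$, with $|\nabla\psi|\le C/\rho$ and $|\nabla^2\psi|\le C/\rho^2$. This is possible because $R\ge\gamma\rho/100$. The Kirchhoff bending field

$$z=\psi\nu-\zeta\nabla\psi$$

has $z(x)=\nu$ and $\operatorname{Lip}(z)\le C/\rho$. The symmetric part of its gradient is $-\zeta\nabla^2\psi$. A short bar that meets the support of $z$ has both ends in $B(x,R)$. By (3.4), $|\zeta|\le CK\rho'$ along such a bar, so its strain is at most $CK\rho'/\rho^2$ in absolute value. Now (3.2) gives

$$1\le200K\rho\cdot\frac{CK\rho'}{\rho^2}+\frac{CKh}\rho\le\frac C{C_1}+o(1).$$

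This is false for a sufficiently large $C_1$ and small $\lambda$. The claim follows.

A ball of $\mathcal C$ with radius $R'$ meets $\Sigma_R$ for a set of $R$ of measure at most $2R'+2d\le2.02R'$. If it meets one of the shells, its center is within $0.99t+2d+\rho'\le t$ of $x$, again for large $C_1$. The total radius of these balls is therefore at least $3\cdot0.97t/2.02>1.44t$. □

### 3.3. Growth of length.

LEMMA 3.4. *Under (3.3), $H(\rho')\ge\frac54H(\rho)$.*

*Proof.* We construct a cover at scale $\rho$.

The nodes within $\rho/2$ of $P$ are covered by $|P|$ balls of radius $\rho$. Among the other nodes that are not light, choose a maximal set with mutual distances greater than $\rho$. It has at most $1/(200\rho)$ elements, because $w$ has mass at most $K$. Thus all nodes that are not light are covered by balls of radius $\rho$ with total radius at most $0.01$.

For $j=1,\dots,100$ put $t_j=100^{-j}\rho$. In round $j$, select a maximal family of balls of radius $t_j$ that are centered at light nodes, disjoint from each other, and disjoint from all balls selected earlier. Let $T_j$ be their total radius. By Lemma 3.3,

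$$\sum_jT_j\le H(\rho')/1.44 .$$

Choose $j$ with $T_j\le0.01\sum_iT_i$. By maximality, every light node is within $t_j$ of a ball selected in the first $j$ rounds. Increase the radii of these balls by $t_j$. The new radii lie in $[\gamma\rho,\rho]$, and their sum is at most $1.01\sum_{i<j}T_i+2T_j$. Consequently

$$H(\rho)\le\frac{1.03}{1.44}H(\rho')+0.01\le\frac45H(\rho'),$$

where the last step uses $H(\rho')\ge1/4$. □

*Proof of Theorem* 3.1. The upper bound is in Lemma 3.2. For the lower bound, apply Lemma 3.4 along the scales $\rho,\ C_1K^2\rho,\ (C_1K^2)^2\rho,\dots$ that do not exceed $\rho_0$. This gives

$$\rho\,\mathcal N(\rho)\ge H(\rho)\ge\frac14\Big(\frac54\Big)^n,\qquad n=\max\Big\{0,\Big\lfloor\frac{\ln(\rho_0/\rho)}{\ln(C_1K^2)}\Big\rfloor\Big\}.$$

Since $K\ge2$, the right-hand side is at least $c\rho^{-c/\ln K}$. □

## 4. Lower bounds from counting nodes.

When $p>1$, the total occasional force grows with the number of nodes, and a larger force requires more nodes in turn. The next statement quantifies this feedback.

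PROPOSITION 4.1. *Let $1\le p\le\infty$ and $\theta=1-1/p$. Every admissible truss of volume $V$ has at least $cN$ nodes, with $N$ as in (2.7), and satisfies*

$$V\ge c\lambda N^\theta,\qquad\max_{f\in\lambda M}c_f\ge c\lambda^2N^{2\theta}/V .$$

*Proof.* For $0<t\le1/2$, let $n(t)\ge1$ be the number of nodes in $B(x_0,t)$. All of them are free. Fix a unit vector $e$ and apply the force $r\lambda\,n(t)^{-1/p}e$ at each of them. This load $f_t$ belongs to $\lambda M$, and its resultant has magnitude $\Phi(t)=r\lambda\,n(t)^\theta$.

Let $t\le1/4$. The distances from $x_0$ to the nodes cut $(t,2t)$ into at most $n(2t)$ open intervals. Let $I$ be one of them, and let $V_I$ be the volume of the parts of bars lying in the shell $\{y:|y-x_0|\in I\}$. The bars joining a node inside this shell to a node outside it have length at least $|I|$ and total area at most $V_I/|I|$. They transmit the resultant of $f_t$, so by (2.5)

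$$\Phi(t)\le\kappa V_I^2/|I|^4 .$$

Solve for $|I|$, sum over $I$ and use the Cauchy–Schwarz inequality. We get $t\le(\kappa/\Phi(t))^{1/4}(n(2t)V)^{1/2}$, that is,

$$n(2t)\ge c\,t^2\,\frac{\sqrt\lambda}V\,n(t)^{\theta/2}.$$

The numbers $y_j=\ln n(2^{-j})\ge0$, $j\ge1$, therefore satisfy

$$y_j\ge\ln(\sqrt\lambda/V)-Cj+\tfrac\theta2\,y_{j+1}.$$

Iteration gives $y_1\ge(1-\theta/2)^{-1}\ln(\sqrt\lambda/V)-C$. Hence $n(1/2)\ge cN$.

Finally, let $z$ be a 2-Lipschitz field equal to $e$ on $B(x_0,1/2)$ and to 0 where $|y-x_0|\ge1$. Then $f_{1/2}\cdot z=\Phi(1/2)\ge c\lambda N^\theta$. By (2.1) and (2.5), $f_{1/2}\cdot z\le2V$. Also $\mathcal E(z)\le4V$, so $c_{f_{1/2}}\ge(f_{1/2}\cdot z)^2/(4V)$. □

The inequality $V\ge c\lambda N^\theta$ implies $V^{2+\theta}\ge c\lambda^2$. All lower bounds in Theorems 2.1 and 2.2 are now proved.

## 5. A family of hierarchical trusses.

As in [6], we repeatedly replace bars by slender space frames. Our frames have two additional features. One chord of each frame lies on the axis of the replaced bar, so an axial force does not enter the bracing. An extra bar prevents the frame from spinning about this axis, so every node can be loaded.

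A truss is *statically determinate* if the map from displacements to elongations is bijective. Its bar forces then do not depend on the areas.

We start from a statically determinate truss $T_0$. Attach an auxiliary node by three bars to three noncollinear points of $P$, forming a nondegenerate tetrahedron. Attach each terminal by three bars to a face of this tetrahedron whose plane does not contain it. To each bar $b$ assign a *companion* $b'$, namely another bar of the same tripod.

Let $h_0$ be the least bar length in $T_0$. Choose lengths $h_1,h_2,\dots$ with $h_k/h_{k+1}\ge q$, where $q\ge2$. Put $h_{-1}=h_0$ and

$$\omega_k=h_{k-1}/h_{k+1},$$

and assume that $\omega_k$ is nondecreasing. In this section all constants depend only on $T_0$, and not on $q$ or the $h_k$ with $k\ge1$. We write $C_0\ge2$ for one such constant, large enough for all its uses below.

### 5.1. Replacing a bar by a beam.

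The bars of $T_0$ have *level* 0. Let $b=xy$ be a bar of level $k$ with companion $b'=xo$. Put $h=h_{k+1}$ and $n=\lceil l_b/h\rceil$, and let $\nu$ be a unit normal to the plane $xyo$. Define

$$v_{3j}=x+\tfrac jn(y-x)\quad(0\le j\le n),$$

$$v_{3j+1}=v_{3j}+h\nu,\qquad v_{3j+2}=v_{3j}+h\,\tau_b\times\nu\quad(0\le j<n).$$

The *beam* $\mathcal B(b)$ consists of the *chain bars* $v_iv_j$ with $1\le j-i\le3$, and of the *link* $v_1o$. These bars have level $k+1$. The chain bars $v_{3j}v_{3j+3}$ form the *spine*, and we orient them like $b$.

Four consecutive nodes $v_i$ span a tetrahedron with diameter at most $2h$ and volume at least $h^3/12$. The companion of a chain bar is an adjacent edge of one such tetrahedron containing it. The companion of the link is $v_1x$. By induction on the level:

(a) a bar of level $k$ has length between $h_k/2$ and $Ch_{k-1}$, and its companion has length between $h_k/2$ and $Ch_k$;

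(b) the angle between a bar and its companion is bounded away from $0$ and $\pi$, and each bar is the companion of at most $C$ bars;

(c) the total length of $\mathcal B(b)$ is at most $C_0l_b$, so the bars of level $k$ have total length at most $C_0^{k+1}$.

Slopes, strains and elongations are defined for replaced bars too, because their end nodes remain in the truss. For a displacement $u$ put

$$\Gamma_b=|g_b|+|g_{b'}|,\qquad U_b=\max\{|u(x)|,|u(y)|,|u(o)|\},$$

$$\eta_b=\frac1h\sum_{e\text{ chain bar of }\mathcal B(b)}|\delta_e|,\qquad\eta_b^+=\frac1h\Big(|\delta_{b'}|+\sum_{e\in\mathcal B(b)}|\delta_e|\Big).$$

LEMMA 5.1. *The slope $g_b$ is the mean of the slopes of the spine bars, and $\delta_b$ is the sum of their elongations. Moreover,*

$$|g_e-g_b|\le C\eta_b\quad\text{for every spine bar } e, \tag{5.1}$$

$$\Gamma_e\le C_0(\Gamma_b+\eta_b^+)\quad\text{for every } e\in\mathcal B(b), \tag{5.2}$$

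$$|u(v_i)|\le U_b+C(l_b\eta_b^++h\Gamma_b)\quad\text{for every } i. \tag{5.3}$$

*The right-hand side of (5.3) also bounds $U_e$ for $e\in\mathcal B(b)$.*

*Proof.* The first sentence is clear. Let $G_i$ be the gradient of the affine interpolant of $u$ on the tetrahedron $v_i\dots v_{i+3}$. The tetrahedra are uniformly nondegenerate, so $|\operatorname{sym}G_i|$ is at most $C/h$ times the sum of the absolute elongations of the six edges. Consecutive tetrahedra share a face. Hence $G_{i+1}-G_i$ has rank at most one, and its Frobenius norm is at most $\sqrt2$ times that of its symmetric part. Summing along the chain, we get

$$|G_i-W|\le C\eta_b\quad\text{for all } i,$$

where $W$ is the skew part of $G_0$. This proves (5.1) and shows that $|W\tau_b|\le|g_b|+C\eta_b$.

Write $o-x=l'\tau'$ with $|\tau'|=1$. Then $l'\ge h$, and the length $l''$ of the link lies in $[l',\sqrt2\,l']$. We have

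$$\begin{aligned}l''\delta_{\rm link}&=(l'g_{b'}-hG_0\nu)\cdot(l'\tau'-h\nu)\\&=l'\delta_{b'}-hl'\,g_{b'}\cdot\nu-hl'\,\tau'\cdot G_0\nu+h^2\,\nu\cdot G_0\nu .\end{aligned}$$

It follows that $|\tau'\cdot W\nu|\le|g_{b'}|+C\eta_b^+$. By (b), a skew matrix satisfies $|W|\le C(|W\tau_b|+|\tau'\cdot W\nu|)$. Therefore $|G_i|\le C(\Gamma_b+\eta_b^+)$ for all $i$. This bounds the slopes of the chain bars, and also the slope $(l'g_{b'}-hG_0\nu)/l''$ of the link. The companion of every $e\in\mathcal B(b)$ belongs to $\mathcal B(b)$, so (5.2) follows.

By (5.1), $u(v_{3j})$ is within $Cl_b\eta_b$ of a convex combination of $u(x)$ and $u(y)$. Every other $v_i$ is joined to a spine node by a bar of length $h$. This gives (5.3). The last assertion holds because the ends of $e$ and $e'$ are among the $v_i$ and $o$. □

### 5.2. Forces and slopes in the hierarchy.

Perform any finite sequence of replacements, creating bars of level at most $m$. The bars that are never replaced are called *final*; they form the resulting truss.

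Each replacement adds $3n-1$ free nodes and increases the number of bars by $9n-3$. If all final elongations vanish, Lemma 5.1 shows that the elongations of all replaced bars vanish too. Then $u=0$ on $T_0$, and (5.2) and (5.3) give $u=0$ everywhere. So the resulting truss is statically determinate.

A *member* is a bar of level 0, or a bar of a beam that is not in the spine of that beam. Its *pieces* are the member itself, its spine bars, their spine bars, and so on. Every bar is a piece of exactly one member, and the level of this member is called the *generation* of the bar. A member that belongs to the beam of a piece of a member $S$ is a *child* of $S$. By (c), the children of $S$ have total length at most $C_0ml_S$.

Let $b$ be a final bar, and let $b_0,b_1,\dots,b$ be its line of ancestors, so that $b_{i+1}\in\mathcal B(b_i)$. For a node $v$ created in the beam of a bar $e_n$ with line of ancestors $e_0,\dots,e_n$, let $j(v)$ be the number of indices $i$ with $e_i=b_i$. For nodes of $T_0$ set $j(v)=0$.

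LEMMA 5.2. *Let $q\ge2C_0$, and let $b$ be a final bar of generation $k$. Under any load $f$,*

$$|s_b|\le C\sum_{v:\ j(v)\ge k}(j(v)+1)\,\omega_{j(v)}\,|f(v)| .$$

*Proof.* Let $u$ be the displacement with $\delta_b=1$ and all other final elongations zero. By (2.1), $s_b=f\cdot u$. Among all bars, replaced or not, the $b_i$ with $i\ge k$ have elongation 1, and the others have elongation 0. In particular $|u|\le C$ on $T_0$, and $u=0$ on $T_0$ if $k\ge1$.

Fix $v$ and $e_0,\dots,e_n$ as above, and write $j=j(v)$. We always have $\eta_{e_i}^+\le2/h_{i+1}$. Since $q\ge2C_0$, (5.2) gives $\Gamma_{e_i}\le C/h_i$. So the increment in (5.3) at level $i$ is at most $C\omega_i$.

For $i>j$, the companion and the beam of $e_i$ descend from $e_j\ne b_j$, so $\eta_{e_i}^+=0$. The increment at such a level is at most

$$C\,C_0^{\,i-j}\,h_{i+1}/h_{j+1}\le C\,2^{j-i}.$$

Adding the increments, we obtain $|u(v)|\le C(j+1)\omega_j$.

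If $j<k$, then $u=0$ on $T_0$ and every $\eta_{e_i}^+$ vanishes. Hence $u(v)=0$. □

For a displacement $u$ and a member $S$, let $Z(S)$ be the sum of $l_b\varepsilon_b^2$ over the final pieces of $S$. Let $Z_k$ be the sum of $Z(S)$ over the members of generation $k$. Let $D_k$ be the sum of $l_b\Gamma_b^2$ over all bars of level $k$.

LEMMA 5.3. *For every $k$ and every member $S$,*

$$D_k\le C_0^{k+1}\omega_k^2\,(Z_0+\dots+Z_k), \tag{5.4}$$

$$\sum_{b\text{ final piece of }S}l_b|g_b|^2\le l_S|g_S|^2+C\omega_m^2\Big(mZ(S)+\sum_{S'\text{ child of }S}Z(S')\Big). \tag{5.5}$$

*Proof.* The strain of a bar is the length-weighted mean of the strains of the final pieces lying on it. Hence the sum of $l_e\varepsilon_e^2$ over the pieces of $S$ of any one level is at most $Z(S)$.

For a replaced bar $b$ of level $k$, the Cauchy–Schwarz inequality with (a) and (c) gives

$$l_b(\eta_b^+)^2\le C\omega_k^2\Big(l_{b'}\varepsilon_{b'}^2+\sum_{e\in\mathcal B(b)}l_e\varepsilon_e^2\Big). \tag{5.6}$$

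The same bound holds for $l_b\eta_b^2$ without the term of $b'$. By (5.2), (5.6), (b) and (c),

$$D_{k+1}\le CD_k+C\omega_k^2(Z_0+\dots+Z_{k+1}).$$

Also $D_0\le CZ_0$, because $T_0$ is statically determinate. This gives (5.4) after enlarging $C_0$.

When a piece $b$ of $S$ is replaced by its spine, the sum of $l|g|^2$ increases by $\sum_{e\text{ in the spine}}l_e|g_e-g_b|^2$. By (5.1), this is at most $Cl_b\eta_b^2$. Sum over the replaced pieces, which occupy at most $m$ levels, and use the bound on $l_b\eta_b^2$. The spine bars contribute at most $mZ(S)$, and the other chain bars are children of $S$. This is (5.5). □

## 6. Choosing the bar areas.

All final pieces of a member $S$ receive the same area $a_S$, so that $\mathcal E(u)=\sum_Sa_SZ(S)$. To verify (2.4), it suffices to show that

$$\sum_{b\text{ final}}|s_b|\,l_b|g_b|^2\le\mathcal E(u)\quad\text{for all } u. \tag{6.1}$$

Every $f\in\lambda M$ satisfies $\|f\|_p\le C\lambda$. In each case below we fix $q$ first, and the constants may then depend on it. They never depend on $m$, $\lambda$ or $V$.

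### 6.1. The upper bounds in Theorem 2.1.

Take $q=2C_0$ and $h_k=h_0q^{-k^2}$, so that $\omega_k\le q^{4k+1}$. Replace every bar of level less than $m$. Give the members of generation $k$ the area $a(2C_0)^{-k}$. By (c), the volume is at most $Ca$. We take $a=cV$, with $c$ so small that the volume is at most $V$.

Lemma 5.2 gives $|s_b|\le C^{m+1}\lambda$ for every final bar and every $f\in\lambda M$. All final bars have level $m$. By (5.4), the left-hand side of (6.1) is therefore at most $C^{m+1}\lambda\sum_kZ_k$. Hence there is a constant $C_2$ such that

$$V\ge C_2^{m+1}\lambda \tag{6.2}$$

implies (2.2), (2.4) and $a_b\ge\lambda$ for all final bars.

These bars have length at most $Ch_{m-1}$, so we can choose $m\le C\sqrt L$ such that $l_b^2\le\kappa\lambda$ for all of them. Then $|s_b|l_b^2\le a_b\kappa\lambda\le\kappa a_b^2$, which gives (2.3). For this $m$, condition (6.2) holds whenever $V\ge\lambda e^{C\sqrt L}$ with a suitable $C$.

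It remains to bound the compliance. Let $\mathcal E(u)\le a$. Then $U_b,\Gamma_b\le C$ at level 0. For a replaced bar $b$ of level $k$, the bars occurring in $\eta_b^+$ have total length at most $Ch_{k-1}$ and generation at most $k+1$. The Cauchy–Schwarz inequality gives

$$\eta_b^+\le C^{k+1}h_{k-1}^{1/2}/h_{k+1}.$$

The ratio $h_{k-1}^{1/2}/h_{k+1}$ increases with $k$. So by (5.2) a bound of the same form holds for $\Gamma_b$. Now (5.3) yields

$$\max_v|u(v)|\le C+\sum_{k\ge1}C^{k+1}q^{(k+1)^2-\frac32(k-1)^2}\le C .$$

By homogeneity, $|f\cdot u|\le C\lambda(\mathcal E(u)/a)^{1/2}$ for all $u$ and all $f\in\lambda M$. Thus $c_f\le C\lambda^2/V$, and Theorem 2.1 is proved. □

### 6.2. The upper bounds in Theorem 2.2.

Here the number of nodes must be kept small, so we stop subdividing the later generations early. Put $\beta=\theta/5$, fix $q$ with $q^\beta\ge2C_0$, and take $h_k=h_0q^{-k}$. Then $\omega_k\le q^2$. A bar of level $i$ and generation $k$ is replaced if and only if

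$$i+\beta k<m. \tag{6.3}$$

*Nodes.* Let $e$ be a bar of level $j$. Every bar descending from $e$ lies either on $e$ itself or on a member of some generation $k>j$ descending from $e$. For each such $k$, these members have total length at most $C_0^{k-j}l_e$. Replacing a bar of level $i$ creates at most $Cq^i$ nodes per unit length. By (6.3), the number of nodes created in the beams of $e$ and its descendants is at most

$$Cl_e\,q^m\Big(1+\sum_{k>j}C_0^{k-j}q^{-\beta k}\Big)\le Cq^{m-j}.$$

*Forces.* It follows that, in Lemma 5.2, at most $Cq^{m-j}$ nodes have $j(v)=j$. By Hölder's inequality, the sum of $|f(v)|$ over these nodes is at most $C\lambda q^{\theta(m-j)}$. Put $\Phi=\lambda q^{\theta m}$. For a final bar of generation $k$ we obtain

$$|s_b|\le C\Phi\sum_{j\ge k}(j+1)q^{-\theta j}\le C\Phi\,q^{-4\beta k}. \tag{6.4}$$

*Areas.* If $S$ has generation $k$ and is a child of a member of generation $k'$, set

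$$a_S=a\Big(q^{-\beta k}+\frac{q^{-\beta k'}}{m+1}\Big).$$

For $k=0$ omit the second term. The volume is at most $Ca\sum_kC_0^kq^{-\beta k}\le Ca$. Again we take $a=cV$, so that the volume is at most $V$.

*Member buckling.* A final bar of generation $k$ has level at least $m-\beta k$, so its length is at most $Cq^{\beta k-m}$. By (6.4),

$$|s_b|l_b^2\le C\lambda\,q^{-(2-\theta)m}q^{-2\beta k},$$

while $a_b^2\ge a^2q^{-2\beta k}$. Thus (2.3) holds if $q^{(2-\theta)m}\ge C_3\lambda/V^2$ for a suitable constant $C_3$. Let $m$ be the least nonnegative integer with this property. Since $V\ge\lambda$ in the range under consideration,

$$q^m\le CN,\qquad\Phi\le C\lambda N^\theta,\qquad m+1\le CL .$$

*Stress and global buckling.* By (5.4) and the choice of $q$,

$$\sum_kq^{-4\beta k}D_k\le C\sum_jq^{-\beta j}Z_j .$$

Multiply (5.5) by the force bound (6.4) and sum over the members. The last display controls the terms $l_S|g_S|^2$. The first term of $a_S$ pays for the terms $mZ(S)$, and the second term pays for the terms of the children. We get

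$$\sum_{b\text{ final}}|s_b|\,l_b|g_b|^2\le\frac{C(m+1)\Phi}a\,\mathcal E(u).$$

Hence (6.1) holds when $V\ge CL\lambda N^\theta$, and by (6.4) so does (2.2). This condition amounts to the two inequalities

$$V\ge CL\lambda,\qquad V^{2+\theta}\ge C\lambda^2L^{2-\theta}.$$

For small $\lambda$ the second implies the first. This proves the upper bound in (2.6).

*Compliance.* By (2.1), (6.4) and (c),

$$c_f\le\frac{C\Phi^2}a\sum_kC_0^kq^{-7\beta k}\le\frac{C\lambda^2N^{2\theta}}V .$$

Theorem 2.2 is proved. □

### 6.3. Proof of Proposition 2.3.

Fix $f\in F$ and a Lipschitz field $z$ vanishing on $P$ with $f\cdot z>0$. Then (2.1) and (2.2) give $V\ge c\lambda$.

For the upper bound we brace straight bars at all scales, an idea familiar from the self-similar columns of [11]. Take $q=2C_0$ and $h_k=h_0q^{-k}$. Replace only the bars of generation 0 and level less than $m$. Choose $m\le CL$ so that the final bars of generation 0 satisfy $l_b^2\le\kappa\lambda$.

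All loads now act at nodes of $T_0$. By Lemma 5.2, bars of generation 0 carry forces of magnitude at most $C\lambda$, and the other bars carry none. Give the former the area $a$ and the latter the area $a/(m+1)$. The volume is at most $Ca$.

By (5.5), and by (5.4) with $k=0$, the left-hand side of (6.1) is at most $C(m+1)\lambda\,\mathcal E(u)/a$. With $a=C(m+1)\lambda$ and $C$ large, all of (2.2)–(2.4) hold. □

## 7. Concluding remarks.

Setting $\theta=0$ in (2.6) would suggest that $V_1(\lambda)$ lies between multiples of $\lambda$ and $\lambda L$. Theorem 2.1 shows that this is wrong, and the constructions indicate why. For $p>1$, a small part of the truss receives only a small share of the total occasional force, so the costs of successive generations of bracing form a convergent series. For $p=1$, the smallest part must withstand the same force as the whole truss, and Lemma 3.4 shows that the costs multiply.

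Two gaps remain. We have not determined the constant in the exponent in Theorem 2.1, and the bounds in (2.6) differ by a power of $\ln(1/\lambda)$. The compliance estimates are sharp up to constant factors in the stated ranges. All constants depend on the data, including $r$, and we have made no attempt to optimize them.

Finally, the lower bounds use (2.5), which holds because a bar stretched by one admissible load is compressed by the opposite one. Prestressed structures, and structures whose cables may go slack, need not satisfy this inequality and are not covered by our theorems.
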